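\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Assump}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Mesoscopic chaos in the mean-field equation of a single neural population with centered random weights and stochastic inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A large network of rate neurons with independent Gaussian synaptic weights is described by a self-consistent Gaussian process. For a single population with centered weights, an odd sigmoid and white noise inputs, it is customary to assume that this process becomes stationary. We prove that the assumption can fail even when the stationary solution is unique. Given a continuous map of an interval and a precision $\eta$, we construct an odd, increasing, analytic sigmoid, $C^1$-close to $\tanh$, and a small positive noise level with the following properties at unit gain. The mean-field equation has exactly one stationary solution. Yet, if the initial variance is at most $1-\eta$ times the stationary one, the variance oscillates forever, and its successive peaks, affinely normalized, eventually iterate the given map up to $\eta$. For suitable maps, the solutions defined for all times form a set of positive topological entropy. The proof rests on a reduction of the mean-field equation to a scalar equation with memory, valid uniformly in time. The oscillations we obtain are slow and of small relative amplitude. Neither $\tanh$ itself nor the noiseless equation is covered.

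\medskip
\noindent{\bf Keywords:} mean-field analysis, random connectivities, non-Markovian processes, stationary solutions, Volterra equations, chaos.

\section{Introduction}
Irregular activity of individual neurons is compatible with a perfectly steady activity of the population. The standard example is the random network of Amari \cite{amari} and of Sompolinsky, Crisanti and Sommers \cite{scs}. When the number of neurons is large, each membrane potential behaves as a Gaussian process whose covariance solves a self-consistent equation. On finite time intervals this has been proved by the large deviations method of Ben Arous and Guionnet \cite{bag}, see \cite{ct,ft}, and \cite{touboul} for a recent review.

Most of what has been deduced from this equation relies on a further hypothesis: after a transient, the covariance depends only on the time lag. The equation then describes a particle in a potential, and conservation of energy determines the variance \cite{scs,cs18,sgh}. Faugeras, Touboul and Cessac \cite{ftc} pointed out that this step needs a justification, which can only come from the non-stationary problem. They proved that this problem is well-posed in finite time, and that the stationary one is well-posed under a contraction condition. They also stressed that the solutions are non-Markovian, and asked whether this produces dynamical regimes that classical neural mass models do not have.

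The published non-stationary regimes that we know of use some additional structure, such as two populations or delays \cite{ftc,ht,ct}, or a low-rank term in the connectivity \cite{ls}. For one unstructured population, Paz\'o \cite{pazo} showed within the stationary theory that changing the shape of the sigmoid can make several states coexist. For a related spherical model, convergence to stationarity has been proved at high temperature by a contraction argument \cite{ab}.

In the present paper we consider the simplest model of \cite{ftc}: one population, an exponential synapse, centered weights, an odd increasing sigmoid and no deterministic input. Its neural mass model is a linear decay to rest. We prove that, for suitable sigmoids $C^1$-close to $\tanh$ and a suitable small noise, its variance oscillates forever although the stationary solution is unique. Moreover the map that sends one peak of the variance to the next, in the sense of Lorenz \cite{lorenz}, can be made arbitrarily close to any continuous map of an interval. The chaos obtained in this way concerns the law of the process, and should not be confused with the microscopic chaos of \cite{scs}.

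The mechanism is the following. An almost linear network at unit gain integrates its noise with a long memory. Small ripples on the sigmoid turn the fluctuations of the potentials into additional noise, whose intensity grows with the variance. This is a fast positive feedback. Saturation provides a slower negative one, and the two form an oscillator. Because of the memory, a brief push at a turning point of this oscillator ends up having twice its immediate effect, which lets us fold the return map. That a scalar equation with a nonlocal term may have complicated dynamics is known in another setting from Fiedler and Pol\'a\v{c}ik \cite{fp}. Our construction does not use their results.

The article is organized as follows. Section \ref{s:model} recalls the equations and states the results. In section \ref{s:red} we introduce a family of sigmoids and reduce the mean-field equation to a scalar Volterra equation. Section \ref{s:stat} deals with the stationary solution and section \ref{s:osc} with the non-stationary ones. Three technical lemmas are proved in the appendices. The parameters have to be chosen in a definite order, which is summarized in table \ref{t:const}.

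\section{Mean-field equations for a single population}\label{s:model}

\subsection{The model}
The network is
\[
dV_i=\Big(-V_i+\sum_{j=1}^N J_{ij}S(V_j)\Big)dt+f\,dW_i,\qquad i=1,\dots,N,
\]
where the $J_{ij}$ are independent centered Gaussian variables of variance $1/N$, the $W_i$ are independent Brownian motions and $f>0$. Its mean-field equation is
\[
dV_t=(-V_t+U_t)\,dt+f\,dW_t,\qquad \E[U_tU_s]=\E[S(V_t)S(V_s)],
\]
where $V_0$, $U$ and $W$ are independent, centered and Gaussian. We identify a solution with its covariance $C$, and write $v(t)=C(t,t)$ for its variance. The equation reads
\begin{multline}\label{e:mfe}
C(t,s)=e^{-t-s}v(0)+f^2\int_0^{t\wedge s}e^{2u-t-s}\,du\\
+\int_0^t\!\!\int_0^s e^{u+u'-t-s}\,\E[S(V_u)S(V_{u'})]\,du'\,du .
\end{multline}
Our sigmoids are bounded together with their first two derivatives. By Gaussian interpolation, the expectation in \eqref{e:mfe} is then a Lipschitz function of the covariance matrix of $(V_u,V_{u'})$. The iteration of \cite{ftc} therefore gives a unique solution on $[0,\infty)$ for every $v(0)\ge0$, and this solution depends continuously on parameters.

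As in \cite{ftc}, the \emph{long term equation} is obtained by dropping the first term of \eqref{e:mfe} and starting the integrals at $-\infty$. Its solutions are defined for all $t,s\in\R$. They are uniformly bounded and uniformly Lipschitz, so they form a compact set for locally uniform convergence. A solution is \emph{stationary} if $C(t,s)$ depends only on $t-s$.

\subsection{Statement of the results}
\begin{definition}
Let $v^-<v^+<\bar v$ and $\varsigma$ be positive numbers. An \emph{excursion} of a solution is a bounded connected component of $\{t: v(t)>v^-\}$ on which $v$ exceeds $v^+$. Its \emph{peak} is the number $s=(\max v-\bar v)/\varsigma$, the maximum being taken over the excursion. Peaks are numbered chronologically.
\end{definition}

\begin{theorem}\label{th:main}
Let $\Psi:[0,1]\to[0,1]$ be continuous, extended to $\R$ by its values at the endpoints, and let $0<\eta<1/3$. There exist a finite sum of sines $p$ with $\|p\|_\infty+\|p'\|_\infty<\eta$, a noise level $f\in(0,\eta)$, and constants $v^\pm,\bar v,\varsigma$, such that the following holds for the odd increasing sigmoid
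\[
S(x)=\tanh\big(x+p(x)\big).
\]
\begin{enumerate}
\item[(i)] The long term equation has exactly one stationary solution. Its variance $v_*$ lies in $(v^-,v^+)$.
\item[(ii)] If $0\le v(0)\le(1-\eta)v_*$, the solution of \eqref{e:mfe} has infinitely many excursions, so that $v(t)$ has no limit. From some rank on, its peaks satisfy
\begin{equation}\label{e:iter}
-\eta\le s_l\le 1+\eta,\qquad |s_{l+1}-\Psi(s_l)|\le\eta .
\end{equation}
\item[(iii)] Let $(I_l)_{l\in\mathbb Z}$ be nonempty compact subintervals of $[0,1]$ such that $\Psi(I_l)\supset I_{l+1}+[-\eta,\eta]$ for all $l$. Then the long term equation has a solution whose peaks $(s_l)_{l\in\mathbb Z}$ satisfy $s_l\in I_l$ for all $l$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:chaos}
For every $0<\eta<1/8$ there are $p$, $f$ and constants as above such that (i) holds, and such that every sequence in $[0,1]^{\mathbb Z}$ is uniformly within $2\eta$ of the sequence of peaks of a solution of the long term equation. Time translation has positive topological entropy on the set of solutions of this equation.
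\end{corollary}

\section{Reduction to a scalar equation}\label{s:red}

\subsection{A family of sigmoids}
Throughout, $\cN$ is a standard Gaussian variable. Let
\[
h(x)=h_0\sin^{14}(x/L_0),\qquad \kappa(q)=\E[h(\sqrt q\cN)^2],\qquad D(q)=f_0\sqrt{1+\kappa(q)},
\]
where $f_0$ is such that $D(1)=1$. As $L_0\to\infty$ we have $\kappa(q)/\kappa(1)\to q^{14}$ in $C^1([0,2])$. For a given $d\in[3,3.2]$, the value of $\kappa(1)$ that gives $D'(1)=d$ therefore tends to $d/(7-d)<1$. We can thus fix $L_0$, $h_0>0$ and $\bar q>1$ such that
\begin{equation}\label{e:h}
D'(1)=d,\qquad \kappa\le1\ \text{ on }[0,\bar q].
\end{equation}
Let also $\alpha>0$, let $\chi$ be a finite sum of sines, and put
\[
\mu(q)=2q-2\,\E[\chi'(\sqrt q\cN)].
\]
For small $\eps>0$, the process $X=V/\eps$ solves the mean-field equation with sigmoid $\phi(x)=S(\eps x)/\eps$ and noise $\tilde f=f/\eps$. We choose
\begin{gather*}
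\phi(x)=\frac1\eps\tanh\Big(\eps\big[x+\psi(x)+\eps^2\chi(x)\big]\Big),\qquad \psi(x)=\frac\alpha k\,h(x)\sin kx,\\
\tilde f^2=2\eps f_0,\qquad k^2=\frac{\alpha}{\eps f_0}.
\end{gather*}
Writing $h(x)=\sum_{|j|\le7}\hat h_je^{2ijx/L_0}$ and $k_j=k+2j/L_0$, we have $\psi=\frac\alpha k\sum_j\hat h_j\sin k_jx$. So $S$ has the form required in theorem \ref{th:main}, with $p(x)=\eps\psi(x/\eps)+\eps^3\chi(x/\eps)$, and
\[
\limsup_{\eps\to0}\,(\|p\|_\infty+\|p'\|_\infty)\le\alpha h_0 .
\]

The slow time is $T=\eps^2t$. For the proof of (iii) we allow a weak modulation of the gain: at time $t$, $\phi$ is replaced by $\phi_t=(1+\frac12\eps^2g(T))\phi$, where $g$ is measurable and $|g|\le1$. The original equation is the case $g=0$. Expanding $\tanh$ gives, for all real $x$,
\begin{equation}\label{e:exp}
\phi_t=x+\psi+\eps^2\Omega_t,\qquad \Omega_t=\chi-\frac{x^3}3+\frac{gx}2+O\big(\eps^{1/2}(|x|+x^2)+\eps^2|x|^5\big).
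\end{equation}
Recall that $\E F'(\sqrt q\cN)=q^{-1/2}\E[\cN F(\sqrt q\cN)]$. Since $|h(x)|\le Cx^{14}$, the quantity $|\E\psi'(\sqrt q\cN)|$ is at most $Ck^{-1}q^{13/2}$. It is also at most $Ce^{-k^2q/4}$. Using the first bound for $q\le1/k$ and the second otherwise, we see that it is $O(\eps^3)$ uniformly in $q$. Hence
\begin{equation}\label{e:gain}
\frac2{\eps^2}\Big(1-\E\phi_t'(\sqrt q\cN)\Big)=\mu(q)-g+O\big(\eps^{1/2}(1+\sqrt q)+\eps^2q^2\big).
\end{equation}

We write $q_t$, or $q(T)$ in slow time, for the variance of $X_t$. In the rest of this section all times belong to an interval $[0,t^*]$ on which the following holds.
\begin{Assump}\label{a:1}
$q_0\le1$, and $q_t\le\bar q$ for $0\le t\le t^*$.
\end{Assump}
\noindent The constants $c,C$ and the error terms as $\eps\to0$ may depend on $h$, $\alpha$ and $\chi$. They are uniform in $q_0$, $g$ and $t^*$.

\subsection{A representation of the covariance}
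We separate the linear part of the sigmoid from the rest by setting
\[
\gamma_t=\E\phi_t'(X_t),\qquad R_t=\phi_t(X_t)-\gamma_tX_t,\qquad M(T)=2\int_0^{T/\eps^2}(1-\gamma_u)\,du .
\]
By \eqref{e:gain}, $M'=\mu(q)-g+o(1)$ is bounded. For $0\le u\le t$ define $K_t(u)\in\ell^2(\mathbb N)$ by
\[
K_t(u)_j=e^{-(t-u)}\frac{\Gamma(t,u)^j}{j!},\qquad \Gamma(t,u)=\int_u^t\gamma_w\,dw,
\]
and let $K_t(u)=0$ otherwise. The scalar products of these vectors are the Bessel kernels familiar from linear asymmetric networks \cite{cs87}.

\begin{lemma}\label{l:rep}
We have
\begin{multline*}
\E[X_tX_s]=q_0\langle K_t(0),K_s(0)\rangle+\tilde f^2\int\langle K_t(u),K_s(u)\rangle\,du\\
+\iint\langle K_t(u),K_s(u')\rangle\,\E[R_uR_{u'}]\,du\,du' .
\end{multline*}
\end{lemma}
\begin{proof}
Gaussian integration by parts gives $\E[R_uX_{u'}]=0$, so that
\[
\E[\phi_u(X_u)\phi_{u'}(X_{u'})]=\gamma_u\gamma_{u'}\E[X_uX_{u'}]+\E[R_uR_{u'}].
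\]
If $\gamma$ and $R$ are regarded as given, the covariance equation is a linear Volterra equation and has a unique solution. Let $\Sigma$ be the right shift on $\ell^2$. It is an isometry whose range is orthogonal to the first basis vector $\mathbf e_0$, and
\[
K_t(u)=e^{-(t-u)}\mathbf e_0+\int_u^te^{-(t-w)}\gamma_w\,\Sigma K_w(u)\,dw .
\]
Taking scalar products shows that the proposed formula solves the same Volterra equation.
\end{proof}

The main part of $R_u$ is $\psi(X_u)$. Its normalized covariance $B(u,u')=\tilde f^{-2}\E[\psi(X_u)\psi(X_{u'})]$ is explicit:
\begin{equation}\label{e:B}
B(u,u')=\frac\alpha4\sum_{i,j}\hat h_i\hat h_j\Big(e^{-\frac12\E(k_iX_u-k_jX_{u'})^2}-e^{-\frac12\E(k_iX_u+k_jX_{u'})^2}\Big).
\end{equation}
Put $E_{ts}=K_t-K_s$, and for $F,F'\in L^2([0,t^*];\ell^2)$ define
\[
\cB[F,F']=\int\langle F(u),F'(u)\rangle\,du+\iint_{|u-u'|\le\eps^{-2}}\langle F(u),F'(u')\rangle B(u,u')\,du\,du' .
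\]
We need the following bounds, which are proved in appendix \ref{ap:bounds}.

\begin{lemma}\label{l:bounds}
Under assumption \ref{a:1}:
\begin{enumerate}
\item[(a)] $e^{M(T')-M(T)}\le Ce^{-c(T-T')}$ for $T'\le T$.
\item[(b)] For $u<t$ we have $\|K_t(u)\|^2=e^{M(\eps^2u)-M(\eps^2t)}\,\mathcal I(\Gamma(t,u))$, where $\mathcal I$ is continuous, $0<\mathcal I\le1$ and $\mathcal I(\Gamma)\sim(4\pi\Gamma)^{-1/2}$ at infinity. Moreover
\[
\|\partial_tK_t(u)\|^2+\|\partial_uK_t(u)\|^2\le C(1+t-u)^{-3/2},\qquad \|K_t\|^2_{L^2}\le C/\eps .
\]
\item[(c)] $|B(u,u')|\le C\exp(-c\min(|u-u'|^{1/2},1/\eps))$. In particular the form $\cB$ is bounded uniformly in $\eps$.
\item[(d)] $q_t=q_0\|K_t(0)\|^2+\tilde f^2\cB[K_t,K_t]+O(\eps)$. If $t,s\ge1/\eps$ and $|t-s|$ stays bounded,
\begin{align*}
\E(X_t-X_s)^2&=\tilde f^2\cB[E_{ts},E_{ts}]+o(\eps),\\
\E[(X_t-X_s)X_t]&=\tilde f^2\cB[E_{ts},K_t]+O(\eps).
\end{align*}
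\end{enumerate}
\end{lemma}

\subsection{The noise produced by the network}
By (c), the process $\psi(X_t)$ looks like white noise on the slow time scale. Its intensity depends on the increments of $X$, to which it contributes itself. The next lemma solves this self-consistent problem. The idea is that on bounded time windows the increments obey a closed equation, which is a contraction.

\begin{lemma}\label{l:core}
Uniformly for $2/\eps\le u\le t-1/\eps$,
\[
1+\int_{0\le u'\le t,\ |u-u'|\le\eps^{-2}}B(u,u')\,du'=\sqrt{1+\kappa(q_u)}+o(1).
\]
\end{lemma}
\begin{proof}
It suffices to consider a sequence $\eps\to0$ along which $q_u\to q_\infty$, and to prove the claim along a subsequence. We move the origin of time to $u$. The letters $t,s$ now denote fixed real times.

Since $\gamma\to1$ uniformly, lemma \ref{l:bounds}(b) and dominated convergence show that $E_{ts}\to E^0_{ts}$ in $L^2(\R;\ell^2)$, where $E^0$ corresponds to $\gamma=1$ on the whole line. Put $\Delta^\eps(t,s)=\tilde f^{-2}\E(X_t-X_s)^2$. By (b), (c) and (d) we have $\Delta^\eps\le C|t-s|+o(1)$ for $|t-s|\le1$. As $\sqrt{\Delta^\eps}$ satisfies the triangle inequality, a subsequence converges locally uniformly to some $\Delta$.

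Next, $\cB[E_{ts},K_t]=o(\eps^{-1/2})$. Indeed, the restriction of $E_{ts}$ to $(-\infty,-r]$ has a small norm when $r$ is large, while $\|K_t\|_{L^2}\le C\eps^{-1/2}$. The rest of $E_{ts}$ contributes $O(r)$, because $K_t$ is pointwise bounded. By (d) it follows that $k\,\E[(X_t-X_s)X_t]\to0$. Writing $k_iX_t-k_jX_s=k_j(X_t-X_s)+(k_i-k_j)X_t$, we obtain
\[
\E(k_iX_t-k_jX_s)^2\to2\alpha\Delta(t,s)+(k_i-k_j)^2q_\infty .
\]
On the other hand $q_t\ge\tilde f^2\|K_t\|_{L^2}^2\ge c\,\eps^{1/2}$, so that $\E(k_iX_t+k_jX_s)^2\to\infty$. With $\kappa=\kappa(q_\infty)$, equation \eqref{e:B} gives $B\to\frac{\alpha\kappa}4e^{-\alpha\Delta}$ pointwise, and (c) provides a domination.

Under the Fourier series transform, the vector $K_t(w)$ for $\gamma=1$ is the function $\vartheta\mapsto\exp((e^{i\vartheta}-1)(t-w))$. With $\tau=|t-s|$, integration in $w$ gives
\begin{equation}\label{e:iso}
\|E^0_{ts}\|^2_{L^2}=\sum_{j\ge0}e^{-\tau}\frac{\tau^j}{j!}\int_0^{2\pi}\frac{1-\cos j\vartheta}{1-\cos\vartheta}\,\frac{d\vartheta}{2\pi}=\sum_{j\ge0}je^{-\tau}\frac{\tau^j}{j!}=\tau .
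\end{equation}
Passing to the limit in (d), we find
\begin{equation}\label{e:core}
\Delta(t,s)=|t-s|+\frac{\alpha\kappa}4\iint\langle E^0_{ts}(w),E^0_{ts}(w')\rangle\,e^{-\alpha\Delta(w,w')}\,dw\,dw' .
\end{equation}
The kernel is a limit of covariances and satisfies (c), so $|t-s|\le\Delta(t,s)\le C|t-s|$.

By polarization of \eqref{e:iso}, $\langle E^0_{ts},E^0_{t+w,s+w}\rangle_{L^2}=(|t-s|-|w|)_+$. Hence \eqref{e:core} has the solution $\Delta_*(|t-s|)$, where
\[
\Delta_*''=\tfrac12\alpha\kappa\,e^{-\alpha\Delta_*},\qquad \Delta_*(0)=0,\qquad\Delta_*'(0)=1 .
\]
This equation integrates to $\Delta_*'^2=1+\kappa(1-e^{-\alpha\Delta_*})$. Let $\mathsf e$ be the supremum of $|\Delta-\Delta_*|/|t-s|$, which is finite. At lag $\tau$ we have $|e^{-\alpha\Delta}-e^{-\alpha\Delta_*}|\le\mathsf e\,\alpha|\tau|e^{-\alpha|\tau|}$, and the integral of this bound over $\R$ is $2\mathsf e/\alpha$. Young's inequality and \eqref{e:iso} then give $\mathsf e\le\kappa\mathsf e/2$. Since $\kappa\le1$, we conclude that $\Delta=\Delta_*$. Finally
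\[
1+\int_\R\frac{\alpha\kappa}4e^{-\alpha\Delta_*(|\tau|)}d\tau=\Delta_*'(\infty)=\sqrt{1+\kappa}.\qedhere
\]
\end{proof}

\subsection{The scalar equation}
\begin{proposition}\label{p:red}
Under assumption \ref{a:1}, we have $M'=\mu(q)-g+o(1)$, and the function
\begin{equation}\label{e:Q}
Q(T)=\int_0^T\frac{e^{M(T')-M(T)}}{\sqrt{\pi(T-T')}}\,D(q(T'))\,dT'
\end{equation}
satisfies $q=Q+o(1)$ for $T\ge\eps$. For $T\le\eps$ we have $q\le1+o(1)$ and $Q=o(1)$.
\end{proposition}
\begin{proof}
In $\cB[K_t,K_t]$ we write
\[
2\langle K_t(u),K_t(u')\rangle=\|K_t(u)\|^2+\|K_t(u')\|^2-\|K_t(u)-K_t(u')\|^2 .
\]
The last square is at most $|u-u'|\,|\int_u^{u'}\|\partial_wK_t(w)\|^2dw|$, so it contributes $O(1)$ by lemma \ref{l:bounds}(b) and (c). Up to $O(\eps)$, the term $\tilde f^2\cB[K_t,K_t]$ is therefore the integral of the left-hand side of lemma \ref{l:core} against the measure $\tilde f^2\|K_t(u)\|^2du$.

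This measure has bounded mass and the integrand is bounded. The ranges $u\le2/\eps$ and $u\ge t-1/\eps$ have mass $O(\eps^{1/2})$. Elsewhere the integrand is $D(q_u)/f_0+o(1)$, and in slow time the measure is
\[
(1+o(1))\,f_0\,\frac{e^{M(T')-M(T)}}{\sqrt{\pi(T-T')}}\,dT' .
\]
Thus $q=Q+q_0\|K_t(0)\|^2+o(1)$. The middle term is $O(\eps^{1/2})$ for $T\ge\eps$, and at most $1+o(1)$ for $T\le\eps$.
\end{proof}

\subsection*{Conclusion}
As long as the variance stays below $\bar q$, it solves the scalar equation \eqref{e:Q} up to errors that are small uniformly in time. The ripples determine the function $D$. The function $\mu$ is still at our disposal through $\chi$.

\section{Existence and uniqueness of the stationary solution}\label{s:stat}
The equilibria of the scalar equation are the roots of $\mu(q)=D(q)^2/q^2$. We show that they account for all the stationary solutions, including those whose variance would exceed $\bar q$. The first half of the proof is the energy argument of \cite{scs,sgh}. In this section $g=0$.

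\begin{proposition}\label{p:stat}
Assume that $\mu-D^2/q^2$ has exactly one zero $q_*$ in $(0,\infty)$, and that this zero is simple. Then for small $\eps$ the long term equation has exactly one stationary solution, and $v_*/\eps^2\to q_*$.
\end{proposition}
\begin{proof}
A stationary covariance $c$ of $X$ is a fixed point of
\[
c\mapsto\tfrac12\tilde f^2e^{-|\cdot|}+\tfrac12e^{-|\cdot|}*\E[\phi(X_0)\phi(X_\cdot)].
\]
Consider the even positive semidefinite functions whose supremum and Lipschitz constant are at most $\tilde f^2+\eps^{-2}$. They form a convex set, compact for locally uniform convergence, which this map sends continuously into itself. The Schauder--Tychonoff theorem gives existence.

Now let $c$ be any fixed point and $q=c(0)>0$. Let $a_j$ be the coefficients of $\phi(\sqrt q\,\cdot)$ in the orthonormal Hermite basis. Then $\E[\phi(X_0)\phi(X_\tau)]=F(c(\tau))$, where $F(c)=\sum_{j\text{ odd}}a_j^2(c/q)^j$ is $C^1$ on $[-q,q]$ and convex on $[0,q]$. For $\tau>0$,
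\[
c''=c-F(c),\qquad c(0)=q,\qquad c'(0^+)=-\tilde f^2/2 ,
\]
so $c$ is determined by $q$. If $c'$ vanished at some $\tau_1$, then $c$ would be symmetric about $\tau_1$ and would exceed $q$ just after $2\tau_1$, which is impossible. Hence $c$ decreases to a limit $c_\infty=F(c_\infty)$, which is nonnegative because $c$ is positive semidefinite. If $c_\infty$ were positive, convexity would give $F(c)\ge c$ on $[c_\infty,q]$, hence $c''\le0$ and $c\to-\infty$. Thus $c_\infty=0$.

Let $\Phi$ be a primitive of $\phi$. We have $\int_0^qF=q\sum_j a_j^2/(j+1)=\Var\Phi(\sqrt q\cN)$. Conservation of energy gives
\begin{equation}\label{e:energy}
\mathcal E(q):=\eps^{-2}\big(q^2-2\Var\Phi(\sqrt q\cN)\big)=f_0^2 ,
\end{equation}
and it remains to show that \eqref{e:energy} has only one root.

By \eqref{e:exp}, $\Phi=x^2/2+\eps\bar\psi+\eps^2\bar\Omega$, where $\bar\psi=-f_0\sum_j(k/k_j)\hat h_j\cos k_jx$ and $\bar\Omega=\int_0^x\Omega$. Two Gaussian integrations by parts give
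\[
\mathcal E(q)=\frac{2q^2}{\eps^2}\big(1-\E\phi'(\sqrt q\cN)\big)-2\Var\big[(\bar\psi+\eps\bar\Omega)(\sqrt q\cN)\big].
\]
On compact subsets of $(0,\infty)$ this converges to $q^2\mu-f_0^2\kappa$. The convergence is in $C^1$, because the terms that involve only $\psi$ are explicit sums of exponentials, and in the others we can differentiate the Gaussian density. So $\mathcal E-f_0^2\to q^2\mu-D^2$ in $C^1_{\rm loc}$, and \eqref{e:energy} has exactly one root in any given compact neighborhood of $q_*$ in $(0,\infty)$.

Near $0$ there is no root, since $\mathcal E\le Cq^2$ by \eqref{e:gain}. Next let $q_1\le q\le c_1\eps^{-2}$, with $q_1$ large and $c_1$ small. Then \eqref{e:exp} and \eqref{e:gain} give $\mathcal E\ge q^3-C(1+\eps^2q^4)>f_0^2$. Finally let $q\ge c_1\eps^{-2}$. Since $S\to\tanh$ uniformly, we have $\E\phi(\sqrt q\cN)^2\le(1-c_2)q$ for some $c_2>0$. As $2\Var\Phi\le q\,\E\phi^2$, we get $\mathcal E\ge c_2q^2\eps^{-2}>f_0^2$.
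\end{proof}

\section{Non-stationary solutions}\label{s:osc}

\subsection{An oscillator with memory}
Let $b>0$ and $\lambda\ge0$ be small, and set
\begin{gather*}
a=\sqrt{1+b^2+\lambda},\qquad \omega=2ab,\qquad z_0=(a+ib)^2-1=\lambda+i\omega,\\
m=(a-1)^2+b^2,\qquad c_0=2-2ia/b,\qquad Z_0=\frac{m\,c_0}{z_0(1+z_0)} .
\end{gather*}
We take $d=1+2a$ in \eqref{e:h}. Let $H$ be a smooth function supported in $\{1/2<|y|<1\}$, with $yH(y)\le0$. For small $A>0$, such that $e^{5A}<\bar q$, define
\[
\bar\mu(q)=\frac{D(q)^2}{q^2}+A\big(my-H(y)\big),\qquad\text{where } q=e^{A(1+y)} .
\]
For a large integer $n$, choose a smooth function $\mu_n$ on $[0,\infty)$ such that
\begin{itemize}
\item $\mu_n=-n$ on $[0,1]$, and $-n\le\mu_n\le\bar\mu$ on $[1,e^{1/n}]$;
\item $\mu_n=\bar\mu$ on $[e^{1/n},\bar q]$;
\item $\mu_n>D^2/q^2$ on $[\bar q,\infty)$, and $\mu_n(q)=2q$ for large $q$.
\end{itemize}
The first condition makes the level $q=1$ act as a floor. The only zero of $\mu_n-D^2/q^2$ is $e^A$, and it is simple.

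If $\chi=\sum_{j\ge1}\chi_j\sin(\sqrt j\,x)$, then $\mu(q)-2q$ is an arbitrary polynomial in $e^{-q/2}$ without constant term. By the Weierstrass theorem in $C^1$, we can choose $\chi$ such that $|\mu-\mu_n|\le1/(2n)$ and such that proposition \ref{p:stat} applies with $|q_*-e^A|\le1/n$. Proposition \ref{p:red} then shows that, for $\eps$ small enough and $q_0\le1$,
\begin{equation}\label{e:approx}
|M'-\mu_n(Q)+g|\le1/n\ \text{ for }T\ge0,\qquad |q-Q|\le1/n\ \text{ for }T\ge1/n,
\end{equation}
as long as $Q\le e^{4A}$. Indeed, during that time $q$ cannot reach $\bar q$, so assumption \ref{a:1} persists. For $T\le\eps$ we have used that $\mu_n$ is constant on $[0,1]$.

The linear response of the scalar equation involves the two functions
\[
r(T)=\frac{4a}\pi\int_0^\infty\frac{s^2e^{-(1+s^2)T}}{|s^2+(a+ib)^2|^2}\,ds,\qquad G(T)=\re(c_0e^{z_0T})-r(T).
\]
The following lemma is proved in appendix \ref{ap:lin}. It says that the variance jumps to the floor, stays there until a time $T_A$, and then behaves as a linear oscillator driven by the force $H$.

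\begin{lemma}\label{l:lin}
We have $r(0)=G(0)=1$ and $0<r(T)\le e^{-T}$. Fix $b,\lambda,H$ and a tolerance $\iota>0$. For $A$ small enough there is a time $T_A$ such that the following holds if $n$ is large enough, and then $\eps$ small enough.

Suppose that $q_0\le1$, $|g|\le A$, and $g=0$ before $T_A$. Take $T_A$ as the new origin of slow time and write $Q=e^{A(1+y)}$. Then $|y(0)+1|\le\iota$. As long as $|y|\le3$, the estimates \eqref{e:approx} hold and
\begin{equation}\label{e:lin}
y=\re Z-r*u+\zeta+e,\qquad Z'=z_0Z+c_0(u+\tilde e),\qquad Z(0)=Z_0 .
\end{equation}
Here $|e|,|\tilde e|\le\iota$, $|\zeta(T)|\le m(3+T)e^{-T}$, and $u=H(y)+u_0+g/A$, where $u_0\ge0$ vanishes unless $y\le-1+\iota$.
\end{lemma}

Two features of \eqref{e:lin} will be used. First, for $\lambda=0$ we have
\begin{equation}\label{e:Z0}
Z_0=-\frac2{(a+1)(a+ib)},\qquad 1-|Z_0|\sim\tfrac54b^2\quad(b\to0),
\end{equation}
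so the oscillator does not come back to the floor. Second, an impulse changes $y$ at once by its own size, because $G(0)=1$. At a turning point it changes the amplitude $|Z|$ by twice as much, because $\re c_0=2$.

\subsection{Gates}
We concentrate $H$ near the two turning points, as in the escapement of a clock. Near a turning point, the rescaled motion will obey
\begin{equation}\label{e:gate}
w'(\tau)=-\tau-P(w(\tau)),
\end{equation}
where $P\ge0$ is smooth and compactly supported. Let $w_x$ be the solution that equals $x-\tau^2/2$ near $\tau=-\infty$. Near $+\infty$ it equals $\Theta^P(x)-\tau^2/2$, where $\Theta^P(x)=x-\int P(w_x)\,d\tau$. The next lemma is proved in appendix \ref{ap:gate}.

\begin{lemma}\label{l:gate}
Let $\Theta$ be continuous and nondecreasing, with $\Theta(x)\le x$ and equality for $x\le-2$. Then $P$ can be chosen so that both $\Theta^P(x)$ and $\max w_x$ are arbitrarily close to $\Theta(x)$, uniformly for $x\le2$.
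\end{lemma}

A gate alone preserves order. But its lasting effect is $x\mapsto2\Theta(x)-x$, whose slope can be any number above $-1$. We use one gate to write a reduced copy of $\Psi$, and the other to magnify it.

\subsection{Proof of theorem \ref{th:main}}

\paragraph{Choice of the parameters.}
We replace $\Psi$ by a Lipschitz map of $[0,1]$ at distance at most $\eta/2$ from it, extended in the same way, and prove \eqref{e:iter} with $\eta/2$ for this new map. We also modify it on $(-\infty,-1/2]$ so that it equals $1$ on $(-\infty,-1]$ and still takes values in $[0,1]$. Let $L\ge1$ be a Lipschitz constant of the result, and let $\eta_1=\eta/(20L)$. Put
\begin{gather*}
J_+(x)=\min(1,\max(0,Lx)),\qquad J_-(x)=\Psi(x)/L,\\
\Theta_\pm(x)=\min\big(x,\tfrac12(J_\pm(x)+x-2)\big).
\end{gather*}
The functions $\Theta_\pm$ satisfy the hypotheses of lemma \ref{l:gate}, and $2\Theta_\pm(x)-x+2=\min(x+2,J_\pm(x))$. Choose $P_\pm$ by that lemma with precision $\eta_1/4$. Let $K\ge2$ be such that $[-K,K]$ contains their supports.

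Next fix $b$ small, depending on $P_\pm$ and $\eta_1$. Let $1-2\rho$ be the value of $|Z_0|$ at $\lambda=0$, and put $\ell=1-\rho$. By \eqref{e:Z0} we may assume that $\ell>3/4$ and that, for small $\lambda$,
\[
|\zeta|\le\rho/2\ \text{ on }[\pi/(2\omega),\infty),\qquad G\ge1\ \text{ on }[0,4\pi/(5\omega)] .
\]
Finally take $\lambda>0$ small, put $\delta=\pi\lambda/(2\omega)$, and define
\[
H(y)=\ell\omega\sqrt\delta\,\Big[P_-\Big(\frac{-y-\ell}{\ell\delta}\Big)-P_+\Big(\frac{y-\ell}{\ell\delta}\Big)\Big].
\]
We choose $\alpha<\eta/h_0$ and apply lemma \ref{l:lin} with $\iota=\delta^2$. We may require that $A<\eta/2$ and $1/n\le A\delta^2$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $\lambda\to0$ with $b$ fixed. All the estimates will give $|y|\le2$, so that \eqref{e:lin} holds for all times.

The constants of the theorem are
\[
v^\pm=\eps^2e^{A(1\pm1/4)},\qquad \bar v=\eps^2e^{A(1+\ell-\ell\delta)},\qquad \varsigma=\tfrac12(1+1/L)A\ell\delta\,\bar v .
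\]
Proposition \ref{p:stat} gives (i). It also shows that $v(0)\le(1-\eta)v_*$ implies $q_0\le1$.

We treat at once the modulations
\[
g(T)=\theta A\delta^{3/2}\cos\big(\omega T+\arg(Z_0/c_0)\big)\,\mathbf 1_{\{\pi/(2\omega)\le T\le\delta^{-3/4}\}},\qquad\theta\in[-1,1].
\]
Statement (ii) concerns $\theta=0$.

\paragraph{Leaving the floor.}
On $[0,\pi/(2\omega)]$ we have $|H|=O(\sqrt\delta)$. By \eqref{e:lin} and \eqref{e:free} below,
\[
1+y=m\,G*(1-e^{-T})+G*u_0+O(\sqrt\delta)\ge\int_0^Tu_0-O(\sqrt\delta).
\]
Since $u_0$ acts only when $1+y\le\delta^2$, its integral over this interval is $O(\sqrt\delta)$.

From $T=\pi/(2\omega)$ until $3\delta^{-3/4}$, as long as $H(y)$ and $u_0$ vanish, we have $|Z|=1-2\rho+o(1)$ and hence $|y|\le\ell-\rho/2+o(1)$. So they do vanish on this whole interval. For $\delta^{-3/4}\le T\le3\delta^{-3/4}$, integration of \eqref{e:lin} gives
\begin{equation}\label{e:theta}
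e^{-z_0T}Z(T)=Z_1+\frac\theta2\,|c_0|\frac{Z_0}{|Z_0|}\,\delta^{3/4}+o(\delta^{3/4}),
\end{equation}
where $Z_1=Z_0+O(\sqrt\delta)$ does not depend on $\theta$. After the time $2\delta^{-3/4}$, both $\zeta$ and the contribution to $r*u$ of all the forces met so far are $o(\delta)$.

\paragraph{One half-turn.}
Let $\varphi$ be the continuous argument of $Z$. As long as $|Z|\ge1/2$ and $u_0=0$, we have $\varphi'=\omega+o(1)$. Define $T_j$ and $x_j$ by
\[
\varphi(T_j)=(j-\tfrac12)\pi,\qquad |Z(T_j)|=\ell e^{\delta(x_j-1)} .
\]
We start from an index $j_0$, the same for all $\theta$, such that $2\delta^{-3/4}\le T_{j_0}\le3\delta^{-3/4}$. Then $x_{j_0}$ is negative and of order $1/\delta$. We prove by induction that
\begin{equation}\label{e:half}
\big|x_{j+1}-\min(x_j+2,J_\pm(x_j))\big|\le\eta_1,
\end{equation}
with the sign $+$ for even $j$ and $-$ for odd $j$. This keeps $x_j\le2$ and $|Z|\ge1/2$. We also prove that in each half-turn the force acts only within a time $\tau_0\sqrt\delta/\omega$ of $T_j^c=T_j+\pi/(2\omega)$, where $\tau_0=2\sqrt{K+4}$.

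By symmetry we may take $j$ even. Write $y=\ell(1+\delta w)$ and $T=T_j^c+\sqrt\delta\,\tau/\omega$. For $T_j\le T\le T_j^c+3\pi/(4\omega)$, equation \eqref{e:lin} gives
\[
y(T)=\ell e^{\delta x_j+\lambda(T-T_j^c)}\cos\omega(T-T_j^c)+\int_{T_j}^TG(T-T')u(T')\,dT'+\ell\delta\,\hat e(T).
\]
The term $\hat e$ collects the errors and the memory of the earlier half-turns. By the induction hypothesis and the bound $r\le e^{-T}$, we have $|\hat e|\le C_Pe^{-1/\omega}+o(1)$, where $C_P$ depends only on $P_\pm$. This is as small as we wish by the choice of $b$.

The first and last terms alone give $w<-K$ whenever $|\tau|\ge\tau_0$. Hence the force vanishes before $\tau=-\tau_0$. It also vanishes after $\tau_0$: the upper gate is out of reach because $u\le0$ and $G>0$, and $y$ stays far from the lower gate and from the floor. If $x_j\le-K-2$ there is no force at all, and $x_{j+1}=x_j+2+O(\delta)$. Otherwise, since $G(0)=1$, we have on $[-\tau_0,\tau_0]$
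\[
w(\tau)=x_j-\frac{\tau^2}2-\int_{-\tau_0}^\tau P_+(w)\,d\tau'+\hat e+o(1).
\]
By Gronwall's lemma and the choices of $P_+$ and $b$, the total impulse $\mathsf U=\int P_+(w)\,d\tau$ and the maximum of $w$ satisfy
\begin{equation}\label{e:peak}
|x_j-\mathsf U-\Theta_+(x_j)|\le\eta_1/3,\qquad |\max w-\Theta_+(x_j)|\le\eta_1/3 .
\end{equation}
After the passage,
\[
Z(T)=\ell e^{z_0(T-T_j^c)}\big(e^{\delta x_j}-c_0\delta\mathsf U+o(\delta)\big).
\]
So $T_{j+1}=T_j+\pi/\omega+o(1)$, and since $\re c_0=2$ we get $x_{j+1}=x_j-2\mathsf U+2+o(1)$. This proves \eqref{e:half}.

\paragraph{Proof of (ii).}
By \eqref{e:half}, $x_j$ increases by at least $1$ at each step while $x_j\le-2$. Once $x_j\ge-2$, all later values are at least $-\eta_1$, and those of even index are at most $1/L+\eta_1$. From then on $y=\ell\cos\varphi+o(1)$. Since $|q-Q|\le A\delta^2$, each full turn contains exactly one excursion.

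Let $s$ be the peak reached in an even half-turn $j$, and put $\hat s=J_+(x_j)$. We have $|x_j-\hat s/L|\le\eta_1$, so by \eqref{e:peak} the maximum of $w$ is within $\eta_1$ of $\frac12(1+1/L)\hat s-1$. By the definition of $\bar v$ and $\varsigma$, this gives $|s-\hat s|\le4\eta_1$. Two applications of \eqref{e:half} show that the next value $\hat s'$ satisfies $|\hat s'-\Psi(\hat s)|\le2L\eta_1$. Hence $|s'-\Psi(s)|\le10L\eta_1=\eta/2$, which proves \eqref{e:iter}.

\paragraph{Proof of (iii).}
Take $q_0=0$. The functions $q$ and $M$ depend continuously on $\theta$. So does $Z$, which is defined from them by the explicit formulas of appendix \ref{ap:lin}. Since $\varphi'>0$, the $T_j$, the $x_j$ and the peaks are continuous in $\theta$ too.

By \eqref{e:theta}, the values of $x_{j_0}$ for $\theta=1$ and $\theta=-1$ differ by at least $c\,\delta^{-1/4}$. The $O(1/\delta)$ half-turns without force change this difference by $O(1)$. Let $j$ be the first odd index such that $x_j\ge-1$ for $\theta=1$. It comes a bounded number of steps later, so $x_j<-2$ for $\theta=-1$. Hence $x_j$ maps some compact interval of values of $\theta$ onto $[-2,-1]$.

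Since $J_-=1/L$ on $[-2,-1]$, for these $\theta$ the estimate \eqref{e:iter} holds from the peak $s_0(\theta)$ of the half-turn $j+1$ onwards. By \eqref{e:half}, the range of $s_0$ contains $[\eta,1-\eta]$, and therefore contains every $I_l$.

We conclude by the usual argument of nested intervals \cite{ly}, applied with the original map $\Psi$. Fix an integer $l_0$ and choose a compact interval of values of $\theta$ that $s_0$ maps onto $I_{-l_0}$. By \eqref{e:iter} and the covering hypothesis, it has a compact subinterval that $s_1$ maps onto $I_{1-l_0}$, and so on. A point of the intersection gives a solution with $s_l\in I_{l-l_0}$ for all $l\ge0$.

Translate this solution so that its peak number $l_0$ occurs at time $0$, and let $l_0\to\infty$. The initial time and the modulation recede to $-\infty$. The covariances are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly to a solution of the long term equation. Along a further subsequence the phases $\varphi$ converge as well. The limit thus still has one excursion per turn, and its peaks lie in the closed intervals $I_l$. \qed

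\begin{proof}[Proof of corollary \ref{c:chaos}]
Choose $\Psi$ so that it maps every subinterval of length $\eta$ onto $[0,1]$. Given a sequence $(\sigma_l)$, choose intervals $I_l\subset[\eta,1-\eta]$ of length $\eta$ whose points are within $2\eta$ of $\sigma_l$, and apply (iii).

For the entropy, take $\sigma_l\in\{0,1\}$. The solutions just constructed have a peak at time $0$, and satisfy $y=\ell\cos\varphi+o(1)$ with $\varphi'=\omega+o(1)$. If the variances of two of them stay close enough, they make their excursions together, and therefore carry the same symbols. This yields $2^l$ orbits that separate by a fixed distance within a time $O(l)$.
\end{proof}

\section{Discussion}
In \cite{ftc} the stationary theory is criticized because the variance enters it as a parameter, whereas it should be determined by the history. In our examples that theory has no ambiguity: it has a single solution. Yet this solution is not what the mean-field equation reaches from rest. Since the mean-field limit holds on every finite time interval \cite{ct,ft}, any given number of oscillations is also present in large enough finite networks.

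The phenomenon is due to the memory. In discrete time the variance obeys the closed equation $v_{t+1}=f^2+\E[S(\sqrt{v_t}\cN)^2]$. For an odd increasing $S$ its right-hand side is increasing and bounded, so the variance always converges. In continuous time, theorem \ref{th:main} excludes any general proof of convergence that uses only the oddness, monotonicity and analyticity of $S$, even if $S$ is $C^1$-close to $\tanh$ and the stationary solution is unique.

The result has clear limits. The sigmoid and the noise are tuned to $\Psi$, and we have no control of $S''$. The period is of order $\eps^{-2}$, the relative amplitude is of order $A$, and the peaks vary on the smaller scale $A\delta$. Statement (ii) gives an approximate iteration of $\Psi$, while prescribed itineraries are obtained for the long term equation.

\section{Conclusion and further work}
For suitable sigmoids and noise levels, one unstructured population can imitate any one-dimensional discrete dynamics. Three questions remain.

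\paragraph{Concave sigmoids.} Our oscillator needs the noise produced by the network to grow faster than the cube of the variance. We do not know whether concavity of $S$ on $[0,\infty)$ forces convergence at every gain.

\paragraph{The noiseless equation.} The external noise is used in lemmas \ref{l:bounds} and \ref{l:core}. Removing it would require a classification of the solutions of \eqref{e:core} without the term $|t-s|$.

\paragraph{Large oscillations.} Proposition \ref{p:red} is not restricted to small amplitudes. A bifurcation analysis of the scalar equation \eqref{e:Q} could therefore lead to examples that are easier to observe numerically.

\appendix

\section{Important constants}
\begin{table}[!h]
\centering
\begin{tabular}{|c|l|l|}
\hline
Order & Quantity & Role\\
\hline
1 & $L,\ \eta_1,\ P_\pm$ & gates that encode $\Psi$\\
2 & $b$ & slow oscillation, so that memory fades between gates\\
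3 & $\lambda,\ \delta,\ H$ & growth per half-turn and width of the gates\\
4 & $h,\ \bar q,\ \alpha$ & ripples, with $D'(1)=1+2a$\\
5 & $A$ & relative amplitude of the oscillation\\
6 & $n,\ \chi$ & floor and approximation of $\mu_n$\\
7 & $\eps$ & separation of the time scales\\
\hline
\end{tabular}
\caption{The parameters, in the order in which they are chosen.}\label{t:const}
\end{table}

\section{Proof of lemma \ref{l:bounds}}\label{ap:bounds}
Let $\Pi(\Gamma)$ be the Poisson distribution of mean $\Gamma$, seen as a vector of $\ell^2$. Then $K_t(u)=e^{(M(\eps^2u)-M(\eps^2t))/2}\,\Pi(\Gamma(t,u))$, and $\Gamma(t,u)=(1+O(\eps^2))(t-u)$. By Parseval's identity,
\begin{gather*}
\mathcal I(\Gamma):=\|\Pi(\Gamma)\|^2=\int_0^{2\pi}e^{-2\Gamma(1-\cos\vartheta)}\frac{d\vartheta}{2\pi}\sim(4\pi\Gamma)^{-1/2},\\
\|(\Sigma-1)\Pi(\Gamma)\|^2\le C(1+\Gamma)^{-3/2}.
\end{gather*}
The three terms in lemma \ref{l:rep} are positive semidefinite kernels, which we use for lower bounds.

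\emph{(a)} We have
\[
\bar q\ge\tilde f^2\|K_t\|_{L^2}^2\ge c\int_0^Te^{M(T')-M(T)}(\eps^2+T-T')^{-1/2}dT'.
\]
Let $I^{1/2}$ denote convolution with $(\pi T)^{-1/2}$. As $M'$ is bounded, it follows that $I^{1/2}e^M\le Ce^M$. Applying this twice gives $\int_0^Te^M\le C^2e^{M(T)}$, so this integral grows at least exponentially. For $T\ge T'+1$ we obtain
\[
C^2e^{M(T)}\ge e^{(T-T'-1)/C^2}\int_0^{T'+1}e^M\ge c\,e^{(T-T')/C^2}e^{M(T')}.
\]
For $T\le T'+1$ the bound on $M'$ suffices.

\emph{(b)} This follows from (a), the formulas above, and the identities $\partial_tK=(\gamma_t\Sigma-1)K$ and $\partial_uK=(1-\gamma_u\Sigma)K$.

\emph{(c)} For $u'<u$, the function $K_{u'}$ vanishes on $(u',u]$. Since $\tilde f^2k^2=2\alpha$,
\[
\E(k_iX_u\pm k_jX_{u'})^2\ge\tilde f^2k_i^2\int_{u'}^u\|K_u(w)\|^2dw\ge c\min\big((u-u')^{1/2},1/\eps\big)-C .
\]
We insert this in \eqref{e:B}. The bound on $\cB$ follows from Young's inequality.

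\emph{(d)} By (a), each coordinate of $\int K_t(u)\,du$ is at most $C$, and the sum of the coordinates is at most $C\eps^{-2}$. The coordinates of $K_t$ are nonnegative, so
\[
\iint|\langle K_t(u),K_s(u')\rangle|\,du\,du'\le C\eps^{-2}.
\]
By (c), the part of $B$ omitted from $\cB$ therefore contributes $O(\eps^{-2}e^{-c/\eps})$.

The last term of lemma \ref{l:rep} is the scalar product of the vectors $\int K_t(u)\otimes R_u\,du$ for the two times. By \eqref{e:exp} and \eqref{e:gain}, $R_u-\psi(X_u)$ has $L^2$ norm $O(\eps^2)$. Replacing $R_u$ by $\psi(X_u)$ thus changes these vectors by $O(\eps)$. After this replacement, the vector built on $K_t$ has norm $O(1)$, and the one built on $E_{ts}$ has norm $O(\eps^{1/2})$, by (b) and (c). The resulting errors in the three formulas are $O(\eps)$, $O(\eps^{3/2})$ and $O(\eps)$.

Finally, for $t,s\ge1/\eps$ we have $\|K_t(0)\|^2=O(\eps^{1/2})$ and $\|E_{ts}(0)\|^2=O(\eps^{3/2})$. This takes care of the initial condition in the last two formulas. \qed

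\section{Proof of lemma \ref{l:lin}}\label{ap:lin}
\paragraph{The release time.}
The function
\[
\varrho(T)=\frac2\pi\int_0^\infty\frac{s^2}{1+s^2}\,e^{-(1+s^2)T}ds\le\frac{e^{-T}}{\sqrt{\pi T}}
\]
has Laplace transform $1/(\sqrt{1+z}+1)$. Hence $Y_0=e^T(2+\varrho)$ has Laplace transform $1/(\sqrt z-1)$. Being a positive mixture of exponentials, $Y_0$ is strictly log-convex, and $(\log Y_0)'$ increases from $-\infty$ to $1$. We define $T_A$ by
\[
(\log Y_0)'(T_A)=1-mA=\bar\mu(1).
\]
As $A\to0$ we have $T_A\to\infty$. Since $\varrho'/\varrho\to-1$ and $e^T\varrho$ decreases, we get $\varrho(T_A+T)\le CAe^{-T}$, and $\varrho(T_A+T)/(2A)\to me^{-T}$ uniformly in $T\ge0$.

\paragraph{Before the release.}
We fix $A$ and let $n\to\infty$, with $\eps$ small enough for \eqref{e:approx}. We work up to the first time at which $\xi=\log Q$ reaches $4A$. Note that $f_0\le D(q)\le\sqrt2f_0$ and $M'\ge-n-2$.

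Suppose that $Q\le1$ on $[T',T]$. Then $M'\le2-n$ there, and \eqref{e:Q} gives $1\ge f_0\int_0^{T-T'}e^{(n-2)s}(\pi s)^{-1/2}ds$. Hence $T-T'=o(1)$. In particular the first time $T^\circ$ at which $Q=1$ tends to $0$. Moreover, for $0\le s\le T'$,
\[
M(T-s)-M(T)\ge M(T'-s)-M(T')-4(T-T'),
\]
so that $Q(T)\ge Q(T')/2$. Thus $Q\ge1/2$ after $T^\circ$, and $\beta=D(q)/Q-1$ is bounded there.

Let $Y$ be the multiple of $Qe^M$ such that $\int_0^{T^\circ}(1+\beta)Y=1$. Equation \eqref{e:Q} reads
\begin{equation}\label{e:Y}
Y=I^{1/2}\big((1+\beta)Y\big),\qquad\text{that is,}\qquad Y=Y_0*(\beta Y).
\end{equation}
The first form and Gronwall's lemma for weakly singular kernels give, for $T>T^\circ$ in a bounded interval,
\[
(\pi T)^{-1/2}\le Y(T)\le C(T-T^\circ)^{-1/2}.
\]
It follows that $\log Y$ is equicontinuous on compact subsets of $(0,\infty)$. Also $\int_0^{T^\circ}Y\to0$, so the measure $\beta Y\mathbf 1_{[0,T^\circ]}dT$ has bounded variation and tends to the unit mass at $0$. Now $\xi-\log Y+M$ is constant, and $M$ decreases during the short intervals on which $\xi\le0$. Hence $\xi\ge-o(1)$, locally uniformly on $(0,\infty)$.

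We turn to the upper bound, for $T\le T_A$. While $\xi\ge1/n$ we have $M'\ge1-mA-C\xi-1/n$. Splitting the integral \eqref{e:Q} at the last time when $\xi=1/n$ gives the crude bound $\xi(T)\le1/n+C\sqrt T$. By the definition of $T_A$ we also have, if $\xi\ge1/n$ on $[T',T]$,
\begin{equation}\label{e:up}
\xi(T)-\xi(T')\le\Big[\log\frac Y{Y_0}\Big]_{T'}^T+C\int_{T'}^T\xi+o(1).
\end{equation}
Let $\mathsf m(T)=\limsup_n\sup_{[T^\circ,T]}\xi_+$, and suppose that $\mathsf m=0$ on $(0,T_*)$ for some $T_*\ge0$. Let $T_*\le T\le T_A$. Since $|\beta|\le C|\xi|+o(1)$ on compact subsets of $(0,T]$, the second form of \eqref{e:Y} gives on such sets
\[
|\log(Y/Y_0)|\le C\sqrt{T-T_*}\,\mathsf m(T)+o(1).
\]
We use the crude bound up to an arbitrarily small time and \eqref{e:up} afterwards. This yields $\mathsf m(T)\le C\sqrt{T-T_*}\,\mathsf m(T)$, with $C$ independent of $T_*$. After finitely many steps we obtain $\mathsf m(T_A)=0$.

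Thus $\xi$ does not reach $4A$ before $T_A$, and $\xi$ and $\beta$ tend to $0$ locally uniformly on $(0,T_A]$. By the bound on $Y$, we also have $\int_{T^\circ}^{T_A}|\beta|Y\to0$.

\paragraph{After the release.}
Put $\tilde Y=e^{-T}Y$, $\mathsf N=2\int_0^T\beta\tilde Y$ and $\Lambda=\tilde Y/\mathsf N$. Then \eqref{e:Y} reads $\tilde Y=\mathsf N+\varrho*(\beta\tilde Y)$. We now move the origin of time to $T_A$. The previous paragraph gives $\mathsf N(0)\to2$. We have $\mathsf N'/\mathsf N=2\beta\Lambda$ and
\[
\Lambda(T)=1+\frac{\varrho(T_A+T)+o(1)e^{-T}}{\mathsf N(T)}+\int_0^T\varrho(T-T')\,(\beta\Lambda)(T')\,\frac{\mathsf N(T')}{\mathsf N(T)}\,dT' .
\]
Take $n$ so large that all the errors due to $n$ are $O(A^2)$. As long as $|y|\le3$, we have $\beta=2a\xi+O(A^2)$, because $D'(1)=1+2a$. As long as moreover $|\Lambda-1|\le1/2$, we have $\mathsf N'/\mathsf N=O(A)$, and the formula above gives $\Lambda-1=O(A)$. So this second condition persists. Uniformly in time, as $A\to0$,
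\[
\log\Lambda=Ame^{-T}+2a\,\varrho*\xi+o(A).
\]
Define $u_0=(\bar\mu(Q)-\mu_n(Q))/A$, which has the stated properties. Then
\[
(\xi-\log\Lambda)'=1+2\beta\Lambda-M'=A(-my+u)+O(A^2).
\]
So $x=1+y=\xi/A$ satisfies
\[
x-2a\,\varrho*x+m\int_0^Tx=\int_0^T\big(m(1-e^{-T'})+u+e_2\big)\,dT'+e_1 .
\]
Here $e_2=A^{-1}(\xi-\log\Lambda)'+my-u$, and $e_1$ is defined by this identity. Both tend to $0$ with $A$, uniformly in time.

\paragraph{Solution of the linear equation.}
Put $\sigma=\sqrt{1+z}$ and $\sigma_0=a+ib$. The Laplace transform of the left-hand side is that of $x$ multiplied by $((\sigma-a)^2+b^2)/z$. We decompose the inverse of $(\sigma-a)^2+b^2$ into partial fractions and use
\[
\frac1{\sigma-\sigma_0}=\frac{2\sigma_0}{z-z_0}+\frac1{\sigma+\sigma_0},\qquad
\frac1{\sigma+\sigma_0}=\frac2\pi\int_0^\infty\frac{s^2}{s^2+\sigma_0^2}\,\frac{ds}{z+1+s^2}.
\]
This shows that $G$ has transform $1/((\sigma-a)^2+b^2)$ and that $r$ has transform $1/((\sigma+a)^2+b^2)$. Letting $z\to\infty$ gives $r(0)=G(0)=1$, whence $r\le e^{-T}$ and $\int|r'|=1$. We obtain
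\[
x=G*\big(m(1-e^{-T})+u+e_2\big)+e_1+G'*e_1 .
\]
The value of the transform of $G$ at $z=0$ gives $-\re(c_0/z_0)-\int_0^\infty r=1/m$. A direct integration then yields
\begin{equation}\label{e:free}
m\,G*(1-e^{-T})=1+\re(Z_0e^{z_0T})+\zeta,
\end{equation}
where
\[
\zeta=m\Big(-\frac{2e^{-T}}{a^2+b^2}+\int_T^\infty r+r*e^{-T}\Big).
\]
This proves \eqref{e:lin}, with $\tilde e=e_2+z_0e_1$ and $e=e_1-r'*e_1-r*e_2$. \qed

\section{Proof of lemma \ref{l:gate}}\label{ap:gate}
Solutions of \eqref{e:gate} do not cross, so $\Theta^P(x)$ and $\max w_x$ are nondecreasing in $x$. Both are equal to $x$ when $x$ is below the support of $P$. It is therefore enough to control them on a fine grid $-2=x_0<\dots<x_{l}=2<x_{l+1}$, with a function $P$ whose support begins just below $-2$.

Choose levels $y_0<\dots<y_l$, with $y_j$ slightly smaller than $\Theta(x_j)$. Choose $\tau_j>0$ such that $x_j<y_j+\tau_j^2/2<x_{j+1}$. Let $\mathsf b$ be a smooth function supported in $[-1,1]$, with $0\le\mathsf b\le1=\mathsf b(0)$, and put
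\[
P(w)=\sum_j\tau_j\,\mathsf b\big((w-y_j)/\nu\big),\qquad\nu\to0 .
\]
We follow the solution $w_{x_j}$. On its way up it crosses each layer $i<j$ with speed at least $\sqrt{2(x_j-y_i)}-\tau_i-o(1)>0$, hence in a time $O(\nu)$. It reaches the level $y_j-\nu$ at the time $-\sqrt{2(x_j-y_j)}+o(1)$, which lies in $(-\tau_j,0)$.

From then until $\tau=0$, the right-hand side of \eqref{e:gate} is positive at the level $y_j-\nu$ and negative at the level $y_j$. So the solution stays between these two levels. For $\tau>0$ we have $w'\le-\tau$, so the solution decreases and spends a time $O(\sqrt\nu)$ in the layers. Therefore $\Theta^P(x_j)$ and $\max w_{x_j}$ both tend to $y_j$. \qed

\end{document}
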